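# Wishart planted ensemble with few constraints: Polynomial-size reversible Monte Carlo and blind search share an exponent at high precision

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the exponential order of the time that reversible Monte Carlo needs on the Wishart planted ensemble with $N$ spins, $M=o(N/\log N)$ constraints, and a superpolynomially small energy tolerance $\epsilon$. The algorithms covered include parallel tempering and simulated annealing from a random start, with randomly timed and ordered updates. The number of replicas, the inverse temperatures, and the number of pieces in the schedule must be polynomially bounded, but the run length is unrestricted. The binary logarithm of the optimized time to solution is
$$\min\{N,\tfrac M2\log_2(1/\epsilon)\}+O(M\log N).$$
This is the exponent of blind guessing, and it confirms in this regime the hardness formula conjectured by Hamze *et al.* No mixing or complexity assumption is used. The main tool is an inequality for reversible Markov chains: the sensitivity of the output to relative errors in the rates grows at most logarithmically with the run length. Two examples show that, for our general class of solvers, the error term has the right order and detailed balance cannot be weakened to global balance.

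## I. Introduction

Simulated annealing [1] and parallel tempering [2] are the usual instruments for measuring the difficulty of an Ising problem. Their readings are hard to justify mathematically, because a practical run starts from random spins and may never come near equilibrium. Most rigorous lower bounds concern a different experiment, in which the chain is placed inside a chosen trap.

The Wishart planted ensemble (WPE) of Hamze, Raymond, Pattison, Biswas, and Katzgraber [3] poses this problem in quantitative form. An instance hides a spin configuration in the common kernel of $M$ Gaussian constraints. Those authors measured the time that parallel tempering takes to come within $\epsilon$ of the ground-state energy. At $N=32$ and $\epsilon=10^{-7}$ they found a sharp peak at $M=3$. They conjectured that the difficulty is governed by a ratio $Q_N(M)$: the expected number of solutions divided by a search space of size $2^{N-M-1}$. Such a ratio describes unguided search, and it is not evident why it should bind an algorithm that follows the energy.

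For $M=1$ the question is older. Annealing performs poorly on number partitioning [4], and Mertens argued that local heuristics should do no better there than random search [5]. Gamarnik and Kızıldağ proved that a very cold chain started near the ground state escapes slowly, and they excluded stable algorithms [6]. Kızıldağ treated a planted version [7]. Mallarapu and Sellke obtained nearly sharp bounds against algorithms of low coordinate degree [8], and Vafa and Vaikuntanathan derived hardness from lattice assumptions [9]. For other problems there are mixing-time bounds that cover parallel tempering [10], and bounds for annealing from natural starting points [11, 12]. To our knowledge, the exponent for tempering from a random start has not been determined, either for number partitioning or for the WPE.

Two standard arguments fall short. Comparing a single chain at inverse temperature $\beta$ with its equilibrium state loses a factor $e^{O(\beta M)}$. This exhausts the bound at $\beta$ of order $N/M$, just where flips out of low-lying states begin to be rejected. Comparing runs on two nearby instances, step by step, requires a perturbation that shrinks as a power of the run length. It yields bounds of order only $2^{O(N/M)}$.

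In this paper we show that the advantage over blind search is at most $N^{O(M)}$ for every reversible solver of polynomial size, a class defined in Sec. II. When $M=o(N/\log N)$, such a solver therefore needs time $2^{(1-o(1))N}$ to find the ground state. The reason is that a reversible chain cannot use a long run to measure its input accurately. Its output is almost unchanged by inverse-polynomial noise in the instance, and such noise erases most of the information about the solutions.

The use of a slightly perturbed instance follows Ref. [8]. That accurate measurement requires dissipation is a familiar theme in stochastic thermodynamics [13, 14]. Our contribution is a finite-time inequality strong enough to turn this theme into a sharp lower bound.

Section II defines the instances and solvers, and Sec. III states the stability inequality. Section IV derives the time to solution and gives two examples that limit further improvement. Section V discusses what remains open. The longer proofs are in the Appendix.

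## II. The ensemble and its solvers

### A. Instances

Let $1\le M\le N$, and draw $\mathbf t$ uniformly from $\{\pm1\}^N$. Put $\Pi=I-\mathbf t\mathbf t^T/N$ and $\omega=N/(N-1)$. A WPE instance is an $N\times M$ matrix $W$ with independent columns $\mathbf w^\mu\sim\mathcal N(0,\omega\Pi)$. Its couplers are $J_{ij}=-(WW^T)_{ij}/N$ for $i\ne j$. Measured from the ground state $\pm\mathbf t$, its energy is
$$H_W(\mathbf s)=\frac1{2N}\|W^T\mathbf s\|^2 .$$

For a tolerance $0\le\epsilon\le1$, a *solution* is a configuration with $H_W(\mathbf s)\le\epsilon$. The ratio proposed in Ref. [3] is
$$Q_N(M)=\frac{1+(2^{N-1}-1)\,\gamma(M/2,\epsilon)/\Gamma(M/2)}{2^{N-M-1}},$$
where $\gamma$ is the lower incomplete gamma function. We work with the simpler quantity
$$q=2^{-N}+\epsilon^{M/2}.$$
Since $\gamma(M/2,\epsilon)/\Gamma(M/2)$ is within a factor $e$ of $\epsilon^{M/2}/\Gamma(M/2+1)$,
$$\log Q_N(M)=\log q+O(M\log N).\tag{1}$$
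Logarithms are natural unless marked, $\log_+x=\max\{0,\log x\}$, and matrix norms are operator norms.

### B. Reversible solvers

A *stage* of length $\tau$ on a finite set $\Omega$ is a family of transition matrices $P_r$ and positive weights $\pi_r$, indexed by time $0\le r\le\tau$, such that
$$\pi_r(x)P_r(x,y)=\pi_r(y)P_r(y,x),\qquad \sum_x\pi_r(x)\le1 .$$
The allowed moves, meaning the pairs $x\ne y$ with $P_r(x,y)>0$, are fixed during the stage. The *log-weights* are the numbers $\log\pi_r(x)$, together with $\log P_r(x,y)$ for allowed moves. We require them to be continuously differentiable in $r$, with derivatives at most $1/(4\tau)$ in absolute value.

The state is updated with $P_r$ whenever a Poisson clock of rate one rings, so time counts attempted updates on average. A *run* is a sequence of stages. The weights may change arbitrarily from one stage to the next.

A *reversible solver of size* $R\ge N$ has the following ingredients, chosen independently of the instance:

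- a finite set $\Omega$ and an initial distribution;
- the lengths and allowed moves of at most $R$ stages;
- for each state, a list of at most $R$ spin configurations.

It also assigns transition matrices, measurably, to every real $N\times M$ matrix $W$. On the ball $\|W\|\le N$ we require that

1. these matrices form stages whose weights are at least $e^{-R}$;
2. every log-weight is an $R$-Lipschitz function of $W$.

The solver *succeeds* if it ever visits a state whose list contains a solution. Its size places no restriction on its total length, or on how many spins a move may change.

For parallel tempering with $K$ replicas and inverse temperatures $0\le\beta_k\le B$, where $B\ge1$, take
$$\pi(\mathbf s^1,\dots,\mathbf s^K)=2^{-KN}\exp\Big[-\sum_k\beta_kH_W(\mathbf s^k)\Big].$$
Flips and exchanges are proposed from any fixed symmetric kernel and accepted by the Metropolis or heat-bath rule. On the ball we have $0\le H_W\le N^2/2$ and $|H_W-H_{W'}|\le N\|W-W'\|$. Hence $R=3KBN^2$ suffices.

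Simulated annealing is the case $K=1$. Any stepwise schedule with at most $R$ levels is allowed, monotone or not. So is a linear ramp of $\beta$ from $0$ to $B$ of any duration, which we cut into $\lceil2BN^2\rceil$ equal stages.

### C. Time to solution

For a solver of total length $\tau\ge1$, the time to solution on an instance is $\tau$ times the least number of independent runs that gives success probability $0.99$. For a family of solvers, $\mathrm{TTS}$ denotes the median of this time over instances, minimized over the family. This is the measure used in Ref. [3], except that we require a whole number of runs.

## III. Stability of reversible dynamics

The usual finite-time perturbation bounds for Markov chains deteriorate with the run length or the mixing time [15]. Here both may be exponential. Detailed balance permits a much stronger comparison.

**Theorem 1.** *Consider two runs with the same initial distribution, allowed moves, and stage lengths $\tau_1,\dots,\tau_S$. Suppose that all weights are at least $e^{-\Delta}$, where $\Delta\ge1$, and that corresponding log-weights differ by at most $\xi$. Put*
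$$\kappa=\exp\Big[\xi\sum_{j=1}^S(7+2\log_+\tau_j)\Big].$$
*If $p$ and $p'$ are the probabilities that the two runs end in a given set, then*
$$p'\ge e^{-(\kappa-1)\Delta}\,p^{\kappa}.\tag{2}$$

The comparison is multiplicative, so it remains informative for exponentially rare events. It also gives
$$p-p'\le(\kappa-1)\,p\,[\Delta+\log(1/p)]\le(\kappa-1)\Delta .$$
Thus, for a solver of polynomial size, $O(\log N)$ bits of each entry of $W$ determine the distribution at any given time up to $2^N$, within inverse-polynomial total variation. The statement concerns one time. The complete trajectories of the two runs may be easy to distinguish.

The proof occupies Appendices A–C. The response to a change in the rates involves products of two gradients, one of the forward density and one of the backward probability of ending in the given set. We bound the sum of their absolute values by the decrease of a single entropy functional. Pairing forward and backward evolutions is standard for Schrödinger bridges [16], and a related use of time reversal appears in Peyre's proof of Carne's bound [17].

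## IV. Hardness transition

### A. Solving from a blurred instance

Let $W'=W+\eta G$, where $0<\eta\le1$ and $G$ is an independent matrix of standard Gaussians.

**Lemma 1.** *Let $N\ge4$. If $\hat{\mathbf s}$ is any function of $W'$ and independent randomness, then*
$$\Pr[H_W(\hat{\mathbf s})\le\epsilon]\le(2\sqrt N/\eta)^M q .$$

*Proof.* Given $\mathbf t$, each column of $W'$ has variance $\eta^2$ along $\mathbf t$ and $\omega+\eta^2$ in the orthogonal directions. Its density is therefore at most $\sqrt{\omega+\eta^2}/\eta\le2/\eta$ times that of $\mathcal N(0,(\omega+\eta^2)I)$. Under this isotropic law, $\hat{\mathbf s}$ would be independent of $\mathbf t$. Hence
$$\Pr[\hat{\mathbf s}=\pm\mathbf t]\le2^{1-N}(2/\eta)^M .$$

Next condition on $\mathbf t$, $W'$, and a value $\hat{\mathbf s}\ne\pm\mathbf t$. The columns of $W$ remain independent Gaussians, with covariance
$$\frac{\omega\eta^2}{\omega+\eta^2}\,\Pi\succeq\frac{\eta^2}2\,\Pi .$$
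If $\hat{\mathbf s}$ and $\mathbf t$ differ at $k$ sites, then $\hat{\mathbf s}^T\Pi\hat{\mathbf s}=4k(N-k)/N\ge2$. So each $\mathbf w^\mu\cdot\hat{\mathbf s}$ has variance at least $\eta^2$. A solution needs all $M$ of these numbers to lie within $\sqrt{2N\epsilon}$ of zero, which has probability at most $(2\sqrt{N\epsilon}/\eta)^M$. Adding the two contributions proves the lemma. ∎

### B. Lower bound

**Theorem 2.** *There is an absolute constant $N_0$ such that the following holds for $N\ge N_0$, $1\le M\le N$, and $0\le\epsilon\le1$. Averaged over the WPE, a reversible solver of size $R$ and total length $\tau\ge1$ satisfies*
$$\Pr[\text{success}]\le\tau\,R^{9M}\big(2^{-N}+\epsilon^{M/2}\big).\tag{3}$$

*Proof.* We may assume $\tau\le2^N$, since otherwise the bound exceeds one. Take $\eta=R^{-6}$.

A standard Gaussian $N\times M$ matrix has norm above $\sqrt N+\sqrt M+y$ with probability at most $e^{-y^2/2}$ [18]. Hence $\|W\|,\|G\|\le N/2$ outside an event of probability $2^{-N}$. When these bounds hold, $W$ and $W'$ both lie in the ball, and their log-weights differ by at most $\xi=NR^{-5}/2$.

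Fix a time $r\le\tau$, and call a state *good* if its list contains a solution of the original instance $W$. Given $W$ and $G$, let $p$ and $p'$ be the probabilities that the runs on $W$ and $W'$ are in a good state at time $r$. A truncated stage is still a stage, so Theorem 1 applies with $\Delta=R$ and
$$\log\kappa\le\xi R\,(7+2N\log2)\le R^{-2}.$$
If $p\ge2^{-N}$, Eq. (2) gives
$$p'\ge p\,e^{-2R^{-2}(R+N)}\ge p/2 .$$
So $p\le2^{-N}+2p'$ whenever the norm bounds hold.

Each listed configuration of the second run depends only on $W'$ and independent randomness. Applying Lemma 1 to each of them gives
$$\mathbb E\,p\le2^{1-N}+2R\,(2\sqrt N R^6)^Mq\le3R^{7M+1}q .$$

Finally, observe the run at time $\tau$ and at all earlier positive integer times. There are at most $2\tau$ observations. After the first visit to a good state, the clock stays silent until the next observation with probability at least $1/e$. The success probability is therefore at most $6e\,\tau R^{7M+1}q\le\tau R^{9M}q$. ∎

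For a time-independent chain such as parallel tempering, the Poisson clock is inessential. It rings at least $n$ times by time $2n$ with probability at least $1/2$, independently of the sequence of updates. Equation (3) therefore holds for $n$ discrete updates, with $\tau$ replaced by $4n$.

The proof also applies to unplanted Gaussian matrices: take $\Pi=I$ and $\omega=1$, and omit the first part of Lemma 1. For $M=1$ it shows that a solver finds a partition of $N$ standard Gaussian numbers with discrepancy at most $d\le1$ with probability at most $\tau R^9(2^{-N}+d)$. Up to a polynomial factor, this is the random-search law suggested by Mertens [5], for reversible solvers of polynomial size.

### C. The exponent of the time to solution

**Theorem 3.** *Let $M=o(N/\log N)$ and $0\le\epsilon\le1$. Consider a family of reversible solvers of size at most $N^C$, with $C$ fixed. Suppose it contains a solver of unit length whose initial list includes a uniformly random configuration. Then*
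$$\begin{aligned}\log_2\mathrm{TTS}&=\min\Big\{N,\frac M2\log_2\frac1\epsilon\Big\}+O(M\log N)\\&=\log_2\frac1{Q_N(M)}+O(M\log N),\end{aligned}\tag{4}$$
*where the minimum is $N$ if $\epsilon=0$.*

The assumption on the family holds for tempering or annealing from a random start, with the run length among the parameters to be optimized.

*Proof.* Suppose a solver of length $\tau$ has median time to solution $\mathcal T$. Then $\lfloor\mathcal T/\tau\rfloor$ runs succeed with ensemble-averaged probability at least $0.49$. A union bound and Theorem 2 give $\mathcal T\ge0.49\,R^{-9M}/q$.

Conversely, Appendix D shows that with probability tending to one, at least a fraction $qN^{-O(M)}$ of all configurations are solutions. Repeating the unit-length solver then takes time $N^{O(M)}/q$. This proves the first equality, and Eq. (1) gives the second. ∎

When $\log(1/\epsilon)/\log N\to\infty$, the error in Eq. (4) is of lower order. The exponent then rises linearly in $M$ until
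$$M^*=\frac{2N}{\log_2(1/\epsilon)},$$
where it reaches $N$. For the parameters of Ref. [3] this expression equals $2.75$, close to the observed peak at $3$, although an asymptotic theorem has no force at $N=32$. Beyond $M^*$, the exponent stays at $(1-o(1))N$ throughout $M=o(N/\log N)$. Any descent from the peak in this range is a lower-order effect.

### D. Limits of the bound

The following examples are constructed in Appendix E. They delimit the theorem and are not meant as efficient algorithms.

**Proposition 1.** *Let $\epsilon=0$ and let $N$ be large.*

*(a) For every $R\ge N^7$, some reversible solver of size $R$ and unit length succeeds with probability at least $\frac13\min\{1,R^{M/4}2^{-N}\}$.*

*(b) There is a time-independent chain that succeeds with probability $1-o(1)$ in time $O(N^{14}2^{4N/M})$. It meets every requirement for a solver of size $N^4$, except that its weights are merely stationary and do not satisfy detailed balance.*

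By (a), the factor $R^{9M}$ in Eq. (3) is optimal up to the constant in the exponent. No nontrivial bound holds for the whole class once $M\ge4N/\log_2R$. By (b), at $M=\lfloor\sqrt N\rfloor$, replacing detailed balance with global balance lowers the number of updates from $2^{N-o(N)}$ to $2^{O(\sqrt N)}$.

## V. Discussion

For $M=o(N/\log N)$ and superpolynomially small tolerance, the counting formula of Hamze *et al.* gives the correct exponent for polynomial-size reversible Monte Carlo. Within that class, no choice of temperature ladder, schedule, or moves improves it. The obstruction is specific to the class. Given $W$ to polynomially many bits, lattice reduction recovers the planted vector in polynomial time [19], using precisely the digits to which Theorem 1 shows Monte Carlo to be insensitive.

Three questions remain open.

- **Linear $M$ or fixed tolerance.** Equation (3) is uninformative when $M=\alpha N$ with fixed $\alpha$, or when $\epsilon$ is fixed. For linear $M$, Proposition 1(a) shows that a proof must use more about the solver, for instance the locality of its moves.
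- **Very low temperatures.** For ground-state search, Eq. (3) still gives $2^{(1-o(1))N}$ with inverse temperatures as large as $2^{o(N/M)}$. It does not reach zero temperature or the first-order transition, which lies near $\beta=2^{2N/M}$.
- **Fixed-order sweeps.** These satisfy only global balance and are not covered. Proposition 1(b) shows that stationarity alone cannot settle their case.

## VI. Appendix

### A. Entropy balance

Fix one stage with weights at least $e^{-\Delta}$, and a function $f:\Omega\to(0,1]$. Write $X_r$ for the state at time $r$, and put
$$L_r=P_r-I,\qquad v_r(y)=\mathbb E[f(X_\tau)\mid X_r=y].$$
Start the chain in state $x$ at a time $a<\tau$. Let $\mu_r$ be its distribution and let $u_r=\mu_r/\pi_r$. The Kolmogorov equations and detailed balance give
$$\partial_r\mu=\mu L=\pi\,Lu,\qquad\partial_rv=-Lv .$$
In particular, $p=v_a(x)=\sum_y\mu_r(y)v_r(y)$ for every $r\in[a,\tau]$.

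For an unordered pair $e=\{y,z\}$, put $c_e=\pi(y)P(y,z)$ and $\nabla u\nabla v=[u(y)-u(z)][v(y)-v(z)]$. Summation by parts reads
$$\sum\pi\,uLv=\sum\pi\,vLu=-\sum_ec_e\nabla u\nabla v .\tag{5}$$
Define
$$D_r=\sum_ec_e|\nabla u\nabla v|,\qquad\Theta(p)=p\,[\Delta+\log(1/p)].$$
The function $\Theta$ is concave, and $\Theta(p)\ge p$.

**Lemma 2.** $\displaystyle\int_a^\tau D_r\,dr\le\Theta(p)$.

*Proof.* Let $\Phi_r=\sum\mu v\log(u/v)$. To avoid zeros of $u$, add a small constant to every entry of $\mu_a$ and send it to zero after integrating. All terms of the integrated inequality are continuous in that constant. Differentiation gives
$$\partial_r\Phi=\sum\pi(vLu-uLv)\log\frac uv+\sum\pi(vLu+uLv)-\sum\mu v\,\partial_r\log\pi .$$
On $e=\{y,z\}$ put $U=u(y)v(z)$ and $V=u(z)v(y)$. Symmetrizing the first sum and using Eq. (5) in the second, we get
$$-\partial_r\Phi=\sum_ec_e\Big[(U-V)\log\frac UV+2\nabla u\nabla v\Big]+\sum\mu v\,\partial_r\log\pi .$$

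We claim that the bracket is at least $2|\nabla u\nabla v|$. This is clear if $\nabla u\nabla v\ge0$. For the other sign, the arithmetic-geometric mean inequality gives
$$-\nabla u\nabla v=U+V-u(y)v(y)-u(z)v(z)\le(\sqrt U-\sqrt V)^2 .$$
The claim then follows from the elementary inequality $4(\sqrt U-\sqrt V)^2\le(U-V)\log(U/V)$.

Since $|\partial_r\log\pi|\le1/(4\tau)$, integration yields
$$2\int_a^\tau D_r\,dr\le\Phi_a-\Phi_\tau+p/4 .$$
At the initial time, $\Phi_a=-p\log[\pi_a(x)p]\le\Theta(p)$. At the final time, Jensen's inequality for the probability measure $\mu_\tau f/p$ gives
$$-\Phi_\tau=\sum\mu_\tau f\log\frac{\pi_\tau f}{\mu_\tau}\le p\log\frac{\sum\pi_\tau f^2}{p}\le p\log\frac1p .$$
Since $\Delta\ge1$, we have $p\log(1/p)+p/4\le\Theta(p)$, which proves the lemma. ∎

### B. Response to a change of rates

Let $g_r(y,z)=\phi_r(y,z)-\psi_r(y)$ with $\phi_r$ symmetric, and define
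$$\mathcal R[g]=\int_a^\tau\sum_{y\ne z}\mu_r(y)P_r(y,z)\,g_r(y,z)\,[v_r(z)-v_r(y)]\,dr .$$
By Duhamel's formula, this is the derivative of $p$ when the off-diagonal rates change with logarithmic derivative $g$. Put
$$A=\sup_{a,x}\ \frac1{\Theta(v_a(x))}\int_a^\tau\sum_y\mu_r(y)\,|L_rv_r(y)|\,dr .$$
This is finite, because $|Lv|\le1$ and $v\ge\min f>0$.

The $\phi$ part of the integrand of $\mathcal R$ equals $-\sum_ec_e\phi\,\nabla u\nabla v$, and the $\psi$ part equals $-\sum\mu\psi Lv$. Lemma 2 therefore gives
$$|\mathcal R[g]|\le\big(\|\phi\|_\infty+A\|\psi\|_\infty\big)\,\Theta(p).\tag{6}$$

**Lemma 3.** $2+A\le7+2\log_+\tau$.

*Proof.* Regard $\mu$ as a row vector. The Kolmogorov equations imply $\partial_r(\mu Lv)=\mu(\partial_rL)v$. Integrating the derivative of $(\tau-r)\mu Lv$ gives
$$(\tau-a)L_av_a(x)=\int_a^\tau\mu Lv\,dr-\int_a^\tau(\tau-r)\,\mu(\partial_rL)v\,dr .$$
By Eq. (5) and Lemma 2, the first integral has absolute value at most $\Theta(p)$. The second is $\mathcal R[g]$ with
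$$\phi=(\tau-r)\,\partial_r\log c,\qquad\psi=(\tau-r)\,\partial_r\log\pi .$$
These are bounded by $(\tau-a)/(2\tau)$ and $(\tau-a)/(4\tau)$, respectively. By Eq. (6), for every $a<\tau$ and every $x$,
$$|L_av_a(x)|\le\Big[\frac1{\tau-a}+\frac{2+A}{4\tau}\Big]\Theta(v_a(x)).\tag{7}$$

We now estimate the integral that defines $A$. For $r\le\tau-1$, apply Eq. (7) at $(r,y)$. Concavity gives $\sum\mu_r\Theta(v_r)\le\Theta(p)$, so these times contribute at most $[\log_+\tau+(2+A)/4]\,\Theta(p)$.

For the remaining times, use $|Lv|\le Pv+v=Lv+2v$. Together with Eq. (5), this gives $\sum\mu|Lv|\le D_r+2p$. These times fill an interval of length at most one, so they contribute at most $3\Theta(p)$.

Taking the supremum gives $A\le3+\log_+\tau+(2+A)/4$. Thus $2+A\le\frac43(5+\log_+\tau)$, which implies the lemma. ∎

### C. Proof of Theorem 1

Consider first one stage. For $0\le\theta\le1$, interpolate all log-weights linearly between the two runs. Detailed balance, the lower bound on the weights, and the bound on time derivatives are preserved. By the arithmetic-geometric mean inequality, the weights still sum to at most one, and so do the off-diagonal entries of each row. Filling in the diagonal therefore gives a stage for every $\theta$.

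The logarithmic derivative of the rates in $\theta$ is $\phi-\psi$, where $\phi=\log(c'/c)$ and $\psi=\log(\pi'/\pi)$. These satisfy $|\phi|\le2\xi$ and $|\psi|\le\xi$. Equation (6) and Lemma 3 give, for $p_\theta=v_0(x)$,
$$\Big|\partial_\theta\log\Big(\Delta+\log\frac1{p_\theta}\Big)\Big|\le\xi\,(7+2\log_+\tau).$$

Let $\mathcal K_j$ and $\mathcal K_j'$ be the transition operators of stage $j$ in the two runs. Put
$$\kappa_j=e^{\xi(7+2\log_+\tau_j)},\qquad F_\kappa(p)=e^{-(\kappa-1)\Delta}p^\kappa .$$
Integration over $\theta$ gives $\mathcal K_j'f\ge F_{\kappa_j}(\mathcal K_jf)$ at every state. By continuity, this extends to all $f:\Omega\to[0,1]$.

For $\kappa\ge1$ the function $F_\kappa$ is increasing and convex, and $F_\kappa\circ F_{\kappa'}=F_{\kappa\kappa'}$. Jensen's inequality therefore gives
$$\mathcal K_1'\mathcal K_2'f\ge\mathcal K_1'F_{\kappa_2}(\mathcal K_2f)\ge F_{\kappa_2}(\mathcal K_1'\mathcal K_2f)\ge F_{\kappa_1\kappa_2}(\mathcal K_1\mathcal K_2f).$$
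Induction handles any number of stages, and one more use of Jensen's inequality averages over the initial state. Taking $f$ to be an indicator proves Eq. (2). ∎

### D. Counting solutions

Assume $M=o(N/\log N)$. If $\epsilon=0$, the planted state alone gives the required fraction, so let $\epsilon>0$. Consider the configurations at Hamming distance $k=\lfloor N/2\rfloor$ from $\mathbf t$, and let $Y$ count those with energy at most $\epsilon/N$.

For any configuration at this distance, $W^T\mathbf s/\sqrt N$ has independent centered Gaussian entries of variance $\sigma^2=4\omega k(N-k)/N^2\in[1,2]$. It is counted with probability between $e^{-1/N}b$ and $b$, where
$$b=\frac{[\epsilon/(N\sigma^2)]^{M/2}}{\Gamma(M/2+1)} .$$
Hence $\mathbb EY\ge2^N\epsilon^{M/2}N^{-O(M)}$.

If two such configurations share $\ell$ flipped sites, their Gaussian vectors have correlation
$$\rho=\frac{N\ell-k^2}{k(N-k)} .$$
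Unless the configurations are equal or opposite, $1-\rho^2\ge1/N$. Bounding the joint density by its maximum shows that both are then counted with probability at most $b^2(1-\rho^2)^{-M/2}$.

For a uniformly random pair, $\ell$ is hypergeometric, and Hoeffding's inequality [20] states that $\Pr[|\ell-k^2/N|\ge y]\le2e^{-2y^2/k}$. Since $k(N-k)\ge N^2/5$, it follows that
$$\Pr[|\rho|\ge y]\le2e^{-Ny^2/7}.$$
The range $|\rho|\le1/2$ contributes at most $\mathbb Ee^{M\rho^2}=1+O(M/N)$ to the mean of $(1-\rho^2)^{-M/2}$. The range $1/2<|\rho|<1$ contributes at most $2N^{M/2}e^{-N/28}=o(1)$. Therefore
$$\mathbb EY^2\le2\,\mathbb EY+(1+o(1))(\mathbb EY)^2 .$$

If $\mathbb EY>N$, Chebyshev's inequality gives $Y\ge\mathbb EY/2$ with probability tending to one. Otherwise we use the planted state. In both cases there are at least $\max\{1,\mathbb EY/N\}\ge2^NqN^{-O(M)}$ solutions with probability tending to one. ∎

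### E. The two examples

Both constructions use the fact that, for $\mathbf s\ne\pm\mathbf t$, the variance of $\mathbf w^\mu\cdot\mathbf s$ is at least $4$.

**(a) An exact Gibbs sampler.** Put $\beta=R/(3N^2)$ and $Z=\sum_{\mathbf s}e^{-\beta H_W(\mathbf s)}$. Take
$$\pi(\mathbf s)=2^{-N}e^{-\beta H_W(\mathbf s)},\qquad P(\mathbf s,\mathbf s')=e^{-\beta H_W(\mathbf s')}/Z .$$
The estimates of Sec. II B show that this is a solver of size $R$. Gaussian integration gives
$$\mathbb EZ\le2+2^N(N/\beta)^{M/2}\le2+2^NR^{-M/4}.$$
In unit time an update occurs with probability $1-1/e$. It lands on $\pm\mathbf t$ with averaged probability $\mathbb E[2/Z]\ge2/\mathbb EZ$. This proves (a).

**(b) A chain that counts.** Put $n=\lceil N^{12}2^{4N/M}\rceil$. A state consists of a pointer modulo $n\binom N2$ and, for each pair $i<j$, a counter modulo $n+1$. All start at zero. The pointer designates each pair $n$ times per cycle. An update increments the designated counter with probability $1/(1+e^{J_{ij}})$ and then advances the pointer.

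This transition matrix is doubly stochastic, so uniform weights are stationary. We have $\log|\Omega|=O(N^3)$, and the log-weights are $2$-Lipschitz on the ball. In each state, estimate the couplers by inverting the logistic function at the counter values divided by $n$, and list one minimizer of the estimated energy. If a counter equals $0$ or $n$, list any configuration. These lists depend only on the state.

With probability tending to one, all $|J_{ij}|\le2$, since each row of $W$ has squared norm distributed as $\chi^2_M$. After one cycle, Hoeffding's inequality places every frequency within $\sqrt{N/n}$ of its mean, except with probability $N^2e^{-2N}$. All energy differences are then estimated with error
$$O(N^{5/2}n^{-1/2})=O(N^{-7/2}\,2^{-2N/M}).$$

Put $\epsilon_0=N^{-2}2^{-2N/M}$. The probability that some $\mathbf s\ne\pm\mathbf t$ has energy at most $\epsilon_0$ is at most $2^N(N\epsilon_0)^{M/2}=N^{-M/2}$. The estimation error is $o(\epsilon_0)$, so with probability tending to one the listed minimizer is $\pm\mathbf t$. With probability tending to one, the cycle is complete by time $N^2n$. This proves (b). ∎
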